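\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\gr}{\mathsf{G}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Three knockouts suffice: Nonlinear causal representations\\without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behind a linear decoder, $d$ latent causal factors can be learned from $O(\log d)$ environments in which unknown sets of factors are knocked out. We show that for a nonparametric class of nonlinear decoders, three knockouts suffice, regardless of $d$ and of the latent causal model, and that two do not. In this class, the interaction of two factors is never aliased with the main effect of a third. It includes additive decoders, softmax pooling and all decoders with orthogonal Jacobian. A curvature condition on the decoder takes the place of a separating design. For $s$-smooth decoders with bounded interactions that are tangent to the data manifold, a masked autoencoder recovers the targets exactly, and recovers the decoder and representations at the rate $n^{-(s-3)/8}$ with a constant that is polynomial in the dimensions. For linear Gaussian latent models, two unintervened environments then give the causal graph without faithfulness.
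\end{abstract}

\section{Introduction}

A generative model explains its data by a few latent factors and a decoder that maps them to observations. Causal representation learning \citep[CRL,][]{scholkopf} asks when these factors and their causal relations can be recovered. The usual source of information is a collection of environments in which the factors have been intervened on. Each environment is a separate experiment, so we would like to use few of them, and few samples from each.

\citet{lee} recently studied both costs for a linear decoder $X=BZ$. Each of their environments \emph{knocks out} an unknown set of factors by setting them to zero. The data then lie on a subspace, and intersecting $K\asymp\log d$ such subspaces isolates the columns of $B$. They describe this as a first step toward nonlinear generative models. The next step meets two obstacles. Known results for nonparametric decoders with unpaired interventional data use at least $d$ environments. Moreover, the subspaces become curved manifolds, and a general $s$-smooth manifold of dimension $m$ cannot be estimated faster than $n^{-s/m}$ \citep{aamari}. This raises our question: \emph{Can a nonparametric decoder be learned from few environments and polynomially many samples?}

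We give a positive answer under a structural condition shared by several standard classes of decoders. The number of environments even drops below that of the linear case. With a linear decoder and an unrestricted latent law, a factor is recognized only by the set of environments that knock it out. This is a string of $K$ bits, which forces $2^K\ge d$. With a nonlinear decoder, each surviving factor also bends the knockout manifold in its own direction. This signature is real-valued, so one environment can distinguish any number of factors.

Our model is
\begin{align}\label{eq:intro}
X=f(Z),\qquad Z\in\R^d,\quad X\in\R^p,
\end{align}
where the mixed derivative $\pd_i\pd_jf$ has no component along $\pd_lf$ for distinct $i,j,l$. A case to keep in mind is $X=Bg(Z)$ with $g$ an invertible map of $\R^d$. The observational data then fill a subspace and place no constraint on $g$. We prove:
\begin{enumerate}
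\item Under a curvature condition, knockouts of any three disjoint, unknown target sets identify the decoder, the representations and the targets (Theorem~\ref{thm:id}). For orthogonal Jacobians, three single-node knockouts identify all $d$ factors (Corollary~\ref{cor:three}).
\item Our condition on the design is necessary. In particular, two knockouts do not suffice (Theorem~\ref{thm:lower}).
\item With bounded, tangential interactions, polynomially many samples suffice. The guarantee covers points at which all factors are active, although no such point is used for training (Theorem~\ref{thm:rate}). Recovery of the graph follows (Theorem~\ref{thm:graph}).
\end{enumerate}

\paragraph{Notation}
Let $[d]=\{1,\dots,d\}$ and let $\e_j$ be the $j$th coordinate vector. A box is a product of intervals. For $\Omega\subseteq\R^d$ and $S\subseteq[d]$, put $\Omega_S=\{z\in\Omega:z_j=0\text{ for }j\notin S\}$. We use $\norm\cdot$ for Euclidean and operator norms, $\sigma_2$ for the second largest singular value and $\dagger$ for the pseudoinverse. The Jacobian of $f$ is $J$, and $J_S$ consists of its columns in $S$. A square matrix is \emph{monomial} if each row and column has exactly one nonzero entry. A map is \emph{coordinatewise} if it has the form $\phi(z)=\sum_j\phi_j(z_j)\e_{\pi(j)}$, with $\pi$ injective and each $\phi_j'$ nowhere zero.

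\subsection{Related work}

\subsubsection{Causal representation learning}
For linear decoders, \citet{bing} identify the factors from logarithmically many multi-node do-interventions. \citet{lee} give an estimator with finite-sample guarantees that also recovers the graph. We take from them the knockout model, the use of supports, and the generalized eigenvector step for the graph. With stochastic interventions, \citet{varicib} use $d$ multi-node environments, and \citet{acarturk} give error bounds for single-node ones.

For nonlinear decoders, \citet{ahuja} treat polynomials using one do-intervention per factor. Unrestricted decoders are treated by \citet{buchholz23}, \citet{vonk} and \citet{varicia}, with one or two interventions per factor. \citet{cao} reduce the count to $\lceil\log_2(d+1)\rceil$ by observing each unit both before and after intervention. Their finite-sample result concerns a parametric model with single-node interventions. We restrict the decoder, and in exchange need only a constant number of unpaired environments. We know of no earlier polynomial sample bound for a nonparametric class of decoders in this setting.

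\subsubsection{Structured decoders and coordinate nets}
Orthogonal Jacobians define independent mechanism analysis \citep{gresele}. For independent factors, \citet{buchholz22} prove identifiability for conformal maps and a local form of it for orthogonal Jacobians. \citet{simon} study orthogonal Jacobians with dependent factors under assumptions on the latent support. Additive decoders and their higher-order versions can be identified from observational data when suitable derivatives are linearly independent \citep{lachapelle,brady}. For additive decoders this requires the data to span at least $2d$ dimensions, which excludes $X=Bg(Z)$.

The geometry behind our identifiability proof is classical. Maps with $\pd_i\pd_jf\in\mathrm{span}(\pd_if,\pd_jf)$ are called \emph{conjugate nets}. Dupin showed that orthogonal coordinate hypersurfaces meet along lines of curvature, and Darboux showed that a conjugate net is determined by its coordinate surfaces through a point \citep{darboux,bobenko}. Lemmas~\ref{lem:face} and~\ref{lem:planes} are versions of these two facts. Our contributions are their connection to knockouts, a quantitative form of Darboux's theorem with polynomial dependence on $d$, and the resulting statistical theory.

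\section{Model}

\subsection{Model}

Let $d\ge3$ and let $\Omega\subseteq\R^d$ be an open box containing the origin, possibly $\R^d$ itself. The decoder is a smooth embedding $f:\Omega\to\R^p$, and $M=f(\Omega)$ is the data manifold. Environment $k$ has an unknown target set $I(k)$ with complement $S(k)$, and
\begin{align}\label{eq:model}
X^{(k)}=f(Z^{(k)}),\qquad \supp Z^{(k)}=\Omega_{S(k)},\qquad k=0,1,\dots,K.
\end{align}
Supports are taken relative to $\Omega$. Environment $0$ is observational, so $I(0)=\emptyset$. For $k\ge1$ we take $I(k)\ne\emptyset$ and $|S(k)|\ge2$. The latent laws are otherwise arbitrary: mechanisms may be nonlinear or confounded, and may change between environments.

\begin{enumerate}[label=(A\arabic*)]
\item\label{a:design} Every pair $i\ne j$ is contained in $S(k)$ for some $k\in[K]$.
\end{enumerate}
This is the covariance condition of \citet{hyttinen}, imposed on the knockouts alone. It holds for any three disjoint target sets, since a pair meets at most two of them.

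\begin{enumerate}[label=(A\arabic*),start=2]
\item\label{a:alias} The decoder is \emph{unaliased}: $[J^\dagger\pd_i\pd_jf]_l=0$ whenever $i,j,l$ are distinct.
\end{enumerate}
The name comes from factorial designs of resolution IV, in which no main effect is aliased with a two-factor interaction \citep{box}. Equivalently, for $i\ne j$,
\begin{align}\label{eq:net}
\pd_i\pd_jf=c_{ij}\,\pd_if+c_{ji}\,\pd_jf+r_{ij},
\end{align}
where the $c_{ij}$ are scalar functions and $r_{ij}$ is normal to $M$. The condition is preserved by coordinatewise changes of the latent variables.

\begin{lemma}\label{lem:ex}
The following embeddings are unaliased:
\begin{enumerate}[label=(\alph*)]
\item additive decoders $\sum_jf_j(z_j)$, including linear ones;
\item softmax pooling, $\sum_je^{m_j(z_j)}f_j(z_j)\big/\sum_je^{m_j(z_j)}$, with scalar $m_j$;
\item decoders with orthogonal Jacobian, meaning that $J^TJ$ is diagonal;
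\item $Bg$, where $B$ has full column rank and $g:\Omega\to\R^d$ is unaliased.
\end{enumerate}
In cases (a), (b) and (d), $r_{ij}=0$.
\end{lemma}

The \emph{signature} of a surviving factor $j\in S(k)$ is the vector
\begin{align}\label{eq:sig}
\eta^{(k)}_j(z):=\big[J(z)^\dagger\,\pd_j^2f(z)\big]_{I(k)}.
\end{align}
It records how the $j$th coordinate curve bends toward the factors that were knocked out.

\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{a:curv} For each $k\in[K]$ and all $z$ in a dense subset of $\Omega_{S(k)}$, the signatures $\eta_j^{(k)}(z)$, $j\in S(k)$, are pairwise linearly independent.
\end{enumerate}
Only pairwise independence is required, so two targets per environment can accommodate any $d$. For analytic $f$, it is enough to check \ref{a:curv} at the origin.

For the graph alone, we use a Gaussian version of the latent model of \citet{lee}.
\begin{enumerate}[label=(A\arabic*),start=4]
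\item\label{a:sem} We have $\Omega=\R^d$, and environment $0$ is observed at two noise levels $\ell=1,2$. At level $\ell$, $Z=A^TZ+\nu$ with $\nu\sim N(0,\diag(\sigma_{1,\ell},\dots,\sigma_{d,\ell}))$. The graph $\gr$ of $A$ is acyclic, and the ratios $\rho_j=\sigma_{j,1}/\sigma_{j,2}$ are distinct.
\end{enumerate}

\subsection{Identifiability}

Call two models \emph{indistinguishable} if they have the same data manifold and the same law of $X$ in every environment. When the manifolds are closed, the first requirement follows from the second.

\begin{thm}[Identifiability]\label{thm:id}
Let a model \eqref{eq:model} satisfy \ref{a:design}--\ref{a:curv}. Take any indistinguishable model with unaliased decoder $\wt f$ and targets $\wt I(k)$. Then:
\begin{enumerate}[label=(\alph*)]
\item $f=\wt f\circ\phi$ for a coordinatewise map $\phi$ with permutation $\pi$;
\item $\wt I(k)=\pi(I(k))$ for every $k$;
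\item if both models satisfy \ref{a:sem}, then each $\phi_j$ is linear and $\pi$ is an isomorphism of the latent graphs.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:three}
Under \ref{a:alias} and \ref{a:curv}, three knockouts with disjoint targets suffice for every $d$. If both decoders have orthogonal Jacobians, the independence of $\eta_i^{(k)}$ and $\eta_j^{(k)}$ in \ref{a:curv} can be replaced by
\begin{align}\label{eq:gain}
\pd_l\big(\norm{\pd_if}/\norm{\pd_jf}\big)\ne0\quad\text{for some }l\in I(k).
\end{align}
In that case the three knockouts may be single-node.
\end{cor}

\begin{thm}[Necessity]\label{thm:lower}
Let $f$ be any additive bi-Lipschitz diffeomorphism of $\R^d$, and suppose that \ref{a:design} fails, as it does whenever $K\le2$. Then there is an indistinguishable model with an unaliased decoder $\wt f$ such that $\wt f^{-1}\circ f$ is not coordinatewise. If $f$ satisfies \ref{a:curv}, so does $\wt f$.
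\end{thm}

\begin{ex}\label{ex:main}
Split $[d]$ into three equal target sets. Let $f(z)=z+V\psi(z)/20$, where $\psi(t)=\sqrt{1+t^2}$ acts entrywise and $V$ has independent $N(0,1/(9d))$ entries. With probability tending to one as $d\to\infty$, $\norm V\le1$ and every two columns of each block $V_{[I(k),S(k)]}$ have $\sigma_2\ge1/6$. Since $\norm{J^{-1}-I}\le1/19$, we get
\[
\sigma_2\big([\eta_i^{(k)},\eta_j^{(k)}]\big)\ge(1+\norm z_\infty^2)^{-3/2}/240 .
\]
Thus three knockouts identify this decoder among all unaliased ones, and no two do.

Confocal ellipsoidal coordinates give an example with orthogonal Jacobian. Here the $z_j$ range over disjoint intervals, and $\norm{\pd_jf}^2$ is a function of $z_j$ times $\prod_{l\ne j}|z_j-z_l|$. So \eqref{eq:gain} holds everywhere for all distinct $i,j,l$, and any point may serve as the origin.
\end{ex}

\begin{remark}
Neither \ref{a:alias} nor \ref{a:curv} can simply be dropped. Let $\chi$ act on two coordinates by a diffeomorphism that is the identity outside a compact subset of the open positive quadrant. Then $\chi$ preserves every $\Omega_S$, so no set of knockouts distinguishes $f$ from $f\circ\chi$. If $f$ is linear, both maps are unaliased. Our theorem therefore complements that of \citet{lee}, in which the decoder is known to be linear.
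\end{remark}

\section{Estimation}\label{sec:pop}

We first work at the population level. There are three steps: finding the latent coordinates within each knockout, extending them to all of $M$, and recovering the graph. Throughout, $\wt f$ is as in Theorem~\ref{thm:id} and $\tau=\wt f^{-1}\circ f$. All proofs are in the appendices.

\subsection{Reconstructing coordinates within a knockout}

The law of $X^{(k)}$ reveals the submanifold $f(\Omega_{S(k)})$ of $M$. By \ref{a:alias}, its second fundamental form in $M$ is diagonal in the latent coordinates, and the signatures are the diagonal entries. Finding the coordinates is thus a joint diagonalization problem. The next lemma is a quantitative form of the usual uniqueness criterion \citep{leurgans}.

\begin{lemma}\label{lem:diag}
Let $\eta_1,\dots,\eta_m$ satisfy $\sigma_2([\eta_i,\eta_j])\ge\gamma>0$ for $i\ne j$. Let $V\in\R^{m\times m}$ be invertible, with $\norm{\sum_iV_{ia}V_{ib}\eta_i}\le\eps$ for all $a\ne b$. Then in each column of $V$, all entries but the largest have modulus at most $\sqrt m\,\norm{V^{-1}}\eps/\gamma$.
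\end{lemma}

\begin{lemma}\label{lem:face}
Under \ref{a:alias} and \ref{a:curv}, for each $k\in[K]$ the restriction of $\tau$ to $\Omega_{S(k)}$ is coordinatewise, with a bijection $\pi_k:S(k)\to\wt S(k)$.
\end{lemma}

All knockout manifolds pass through $f(0)$. Comparing their coordinate directions at that point aligns the labels and reveals the targets.

\subsection{Recovering the decoder}

At this stage $f$ is known only on a set of measure zero. By \ref{a:design}, however, this set contains every coordinate plane.

\begin{lemma}\label{lem:planes}
Let $f$ be an unaliased decoder and $\check f:\Omega\to M$ a smooth unaliased immersion. If $f=\check f$ on $\Omega_{\{i,j\}}$ for all $i\ne j$, then $f=\check f$ on $\Omega$.
\end{lemma}

The reason is that third derivatives commute. When $r_{ij}=0$, this gives Darboux's equations
\begin{align}\label{eq:darboux}
\pd_lc_{ij}=c_{ij}c_{jl}+c_{il}c_{lj}-c_{ij}c_{il}=:F_{ijl}(c),\qquad i,j,l\text{ distinct},
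\end{align}
which propagate $c_{ij}$ away from the $(i,j)$ plane.

\subsection{Learning the latent causal graph}\label{sec:graph}

Coordinatewise maps preserve conditional independence. So for any observational law that is Markov and faithful to a DAG, we obtain its Markov equivalence class.

Under \ref{a:sem} we obtain the whole graph, following \citet{lee}. Let $\Sigma_\ell$ be the covariance of $Z$ at level $\ell$. Then $\Sigma_\ell(I-A)\e_j=\sigma_{j,\ell}(I-A^T)^{-1}\e_j$. Since the $\rho_j$ are distinct, the solutions of
\begin{align}\label{eq:gev}
\Sigma_1t=\rho\,\Sigma_2t
\end{align}
are the columns of $I-A$, up to order and scale. By acyclicity, exactly one ordering of these columns has no zero on the diagonal \citep{shimizu}. Its zero pattern gives $\gr$.

\section{Statistical guarantees}

Section~\ref{sec:pop} uses second derivatives of high-dimensional manifolds, evaluated on planes that contain no data. We now show that this can be made stable at polynomial cost.

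\subsection{Estimators}

Take $\Omega=\R^d$ with $d$ known, and $n$ independent samples from each environment. Fix an integer $s\ge4$ and constants $L,\beta\ge1$ and $\xi\in[0,1]$. Let $\mathcal F$ be the class of $C^s$ decoders $f:\R^d\to\R^p$ with the following properties.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:smooth} There is a $C^s$ encoder $E:\R^p\to\R^d$ with $E\circ f=\mathrm{id}$. The derivatives of $f$ and $E$ of orders $1$ to $s$ have norm at most $L$, and $\norm{f(0)}\le L$.
\item\label{f:net} Equation \eqref{eq:net} holds with $C^1$ coefficients and with $\norm{\nabla c_{ij}}\le L$, $\norm{r_{ij}}\le\xi$ and $\norm{Dr_{ij}}\le\xi$. Moreover,
\begin{align}\label{eq:beta}
\max_i\sum_{j\ne i}\big(\sup|c_{ij}|+\sup|c_{ji}|\big)\le\beta.
\end{align}
\end{enumerate}
The main case is $\xi=0$, as in Lemma~\ref{lem:ex}(a), (b) and (d). We do not require $r_{ij}$ to be normal here, so $\xi>0$ allows \ref{a:alias} to hold only approximately. Condition \eqref{eq:beta} lets each factor have a few strong interactions or many weak ones.

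Fix $1\le R_0\le R$ and put $Q=[-R_0,R_0]^d$ and $\bar Q=[-R,R]^d$. We measure errors on $Q$ and search for latent codes in $\bar Q$. Let $\delta_R$ be the probability that some latent vector in the knockout samples falls outside $\bar Q$. We replace \ref{a:curv} and the requirement of full support by quantitative versions, with constants $\gamma,\mu\in(0,1]$.

\begin{enumerate}[label=(A\arabic*),start=5]
\item\label{a:quant} For each $k\in[K]$, writing $S=S(k)$ and $Z=Z^{(k)}$:
\begin{enumerate}[label=(\alph*)]
\item $\sigma_2([\eta_i^{(k)},\eta_j^{(k)}])\ge\gamma$ on $Q_S$ for all distinct $i,j\in S$;
\item $Z_{I(k)}=0$ and $Z_S$ has a density. With probability at least $1/2$, both $Z\in Q$ and, for every $T\subseteq S$ with $|T|\le4$, the conditional density of $Z_T$ given $Z_{S\setminus T}$ is at least $\mu$ on $[-R_0,R_0]^T$.
\end{enumerate}
\end{enumerate}
Part (b) involves only four coordinates at a time, so $\mu$ need not be exponentially small in $d$.

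\paragraph{Targets, decoder and representations.}
Let $(\wh f,\wh S)$ be any solution of
\begin{align}\label{eq:est}
\min_{\wh f\in\mathcal F,\ \wh S(k)\subseteq[d]}\ \sum_{k=1}^K|\wh S(k)|
\quad\text{subject to}\quad
X_i^{(k)}\in\wh f\big(\bar Q_{\wh S(k)}\big)\ \text{ for all }i\in[n],\ k\in[K].
\end{align}
This is an autoencoder with zero reconstruction error and one latent mask per environment. Put $\wh I(k)=\wh S(k)^c$ and $\wh Z=\wh E(X)$, where $\wh E$ is an encoder for $\wh f$ as in \ref{f:smooth}.

\paragraph{Latent causal graph.}
Assume \ref{a:sem}, in units for which $\Sigma_2$ has unit diagonal. Since $\wh Z$ estimates $Z$ only up to monotone maps, we use rank statistics, as in \citet{liu}. From disjoint pairs and triples of unintervened observations, compute the frequencies of
\[
\{\wh Z_i<\wh Z_i',\ \wh Z_j<\wh Z_j'\}
\qquad\text{and}\qquad
\{\wh Z_j<\wh Z_j',\ \wh Z_j<\wh Z_j''\}.
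\]
In the first event, both observations come from level $\ell$. In the second, $\wh Z$ comes from level $1$ and the other two come from level $2$. Apply $q\mapsto-\cos(2\pi q)$ to each frequency. The first then estimates the correlation of $Z_i$ and $Z_j$ at level $\ell$. The second estimates $v_j/(1+v_j)$, where $v_j=[\Sigma_1]_{jj}$.

Assemble these into $\wh\Sigma_1,\wh\Sigma_2$ and solve \eqref{eq:gev} with the normalization $t^T\wh\Sigma_2t=1$. Set entries of modulus below $\alpha$ to zero and order the columns as in Section~\ref{sec:graph}. This defines $\wh\gr_\alpha$.

\subsection{A key tool: Propagation from coordinate planes}

We need a stable form of Lemma~\ref{lem:planes}. Applying Gr\"onwall's inequality to \eqref{eq:darboux} one coordinate at a time loses a factor exponential in $d$. We avoid this by moving all coordinates at once and weighting only the three largest. For a function $g$ on a compact box $P\ni0$, define
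\[
w(z)=\max_{|T|\le3}\sum_{l\in T}|z_l|,\qquad
\norm g_\lambda=\sup_{z\in P}e^{-\lambda w(z)}\norm{g(z)}.
\]

\begin{lemma}\label{lem:weight}
If $g$ is $C^1$, $\lambda>0$ and $|T|\le2$, then
\[
\norm g_\lambda\le\sup_{P_T}\norm g+\frac1\lambda\sum_{l\notin T}\norm{\pd_lg}_\lambda .
\]
\end{lemma}

Call $(f,\pd_if,c_{ij})$ the \emph{state} of a decoder. Its \emph{initial data} at $z^*$ are $f(z^*)$, the values of each $\pd_if$ on the $i$th axis through $z^*$, and the values of each $c_{ij}$ on the $(i,j)$ plane through $z^*$. Let $[g]_{ij}$ be the supremum of $\norm g$, $\norm{\pd_ig}$, $\norm{\pd_jg}$ and $\norm{\pd_i\pd_jg}$ over that plane. Axes and planes are always intersected with the box under consideration.

\begin{lemma}[Stable propagation]\label{lem:stable}
Let $P$ be a compact box of dimension between $2$ and $d$, with sides at most $2R$, and let $z^*\in P$. Let $f,\check f:P\to\R^p$ be $C^3$ immersions. Suppose each satisfies \eqref{eq:net} with $C^1$ coefficients, \eqref{eq:beta}, $\norm J,\norm{J^\dagger}\le L$ and $\norm{r_{ij}},\norm{Dr_{ij}}\le\xi$. Suppose also that their initial data at $z^*$ differ by at most $\eps$, or that $[f-\check f]_{ij}\le\eps$ for all $i\ne j$. Then their states differ on all of $P$ by at most
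\[
(dL)^Ce^{C\beta R}(\eps+\xi),
\]
where $C$ is an absolute constant.
\end{lemma}

We use this lemma three times. It bounds the entropy of $\mathcal F$ by that of functions of two variables. It carries accuracy from a few well-chosen planes to a whole knockout manifold. Finally, it carries accuracy from the knockouts to all of $Q$.

\subsection{Finite-sample rates}

For $\delta\in(0,1)$, put
\[
\Lambda=\frac{dpKLR}{\gamma\mu}\,e^{\beta L^2R},\qquad
\eps_n=\Big(\frac{\log(2/\delta)}n\Big)^{(s-3)/8}+\xi^{(s-3)/s}.
\]

\begin{thm}[Targets, decoder and representations]\label{thm:rate}
There is a constant $C$, depending only on $s$, with the following property. Suppose that $f\in\mathcal F$, that \ref{a:design} and \ref{a:quant} hold, and that $\Lambda^C\eps_n\le1$. Then with probability at least $1-\delta-\delta_R$, problem \eqref{eq:est} is feasible and every solution admits a coordinatewise map $\phi$ on $Q$ such that
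\[
\wh I(k)=\pi(I(k))\ \text{ for all }k,\qquad
\sup_Q\norm{\wh f\circ\phi-f}+\sup_Q\norm{\wh E\circ f-\phi}\le\Lambda^C\eps_n .
\]
Moreover, $1/(4L^2)\le|\phi_j'|\le L^2$ for all $j$.
\end{thm}

For $\xi=0$ and fixed $L,\beta,R$, the sample complexity is thus polynomial in $d$, $p$, $1/\gamma$, $1/\mu$ and the inverse accuracy, with $K=3$. In Example~\ref{ex:main}, none of $L,\beta,\gamma$ depends on $d$.

For the graph, let $\Delta=1\wedge\min_{i\ne j}|\rho_i-\rho_j|$. Let $a_*$ be the smallest modulus of a nonzero entry of $I-A$. Let $\delta_Q$ be the larger of the probabilities $\pr(Z\notin Q)$ at the two noise levels.

\begin{thm}[Latent graph]\label{thm:graph}
In the setting of Theorem~\ref{thm:rate}, assume \ref{a:sem}, with the eigenvalues of $\Sigma_1$ and $\Sigma_2$ in $[1/\kappa,\kappa]$. There is a constant $C_\kappa$ such that if
\[
a_*\ge C_\kappa\,\frac d\Delta\,\zeta,\qquad
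\zeta:=L^2\Lambda^C\eps_n+\delta_Q+\sqrt{\frac{\log(d/\delta)}n},
\]
then $\wh\gr_{a_*/2}$ equals $\gr$, relabelled by $\pi$, with probability at least $1-2\delta-\delta_R$.
\end{thm}

\begin{remark}
Suppose the surviving factors in each knockout are centered Gaussian, with covariance eigenvalues in $[1/\kappa,\kappa]$. Take $R_0\asymp\sqrt{\log(d/(\Delta a_*))}$ and $R\asymp R_0+\sqrt{\log(Kdn/\delta)}$, with large enough constants. A union bound over the conditional means gives \ref{a:quant}(b) with $\mu=e^{-O(R_0^2)}$, and $\Lambda$ depends on $n$ only through a factor $n^{o(1)}$. So for $\xi=0$ and fixed $K,L,\beta,\kappa,\delta$, the graph is recovered from $\mathrm{poly}(d,p,1/\gamma,1/\Delta,1/a_*)$ samples.
\end{remark}

\section{Discussion}

A knockout behind a linear decoder reveals a subspace. Behind a curved, unaliased decoder, it reveals a coordinate system for all the surviving factors. The design then only has to leave each pair of factors intact once, which three environments can do. The same reduction to pairs removes the curse of dimensionality.

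The results have limits. Condition \ref{a:alias} is a real restriction, and a general deep network need not satisfy it. The rates do not cover decoders with large normal interactions $r_{ij}$, and we do not claim that their exponent is optimal. As in \citet{lee}, there is no measurement noise. Finally, \eqref{eq:est} is nonconvex, and we leave open whether its guarantee can be attained in polynomial time.

\appendix

\section{Proofs of the identifiability results}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
In (a) the mixed derivatives vanish. In (b), let $W$ be the denominator. Both $W$ and $Wf$ are additive, so $W\pd_i\pd_jf+\pd_jW\,\pd_if+\pd_iW\,\pd_jf=0$.

In (c), fix distinct $i,j,l$. Differentiating the orthogonality relations shows that any two of
\[
\langle\pd_i\pd_jf,\pd_lf\rangle,\qquad\langle\pd_j\pd_lf,\pd_if\rangle,\qquad\langle\pd_l\pd_if,\pd_jf\rangle
\]
sum to zero. Hence all three vanish, and row $l$ of $J^\dagger$ is proportional to $\pd_lf^T$.

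In (d), $g$ has no normal directions, so it satisfies \eqref{eq:net} with $r_{ij}=0$. Multiply by $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Fix $a$, and let $H$ have rows $V_{ia}\eta_i^T$. Row $b$ of $V^TH$ has norm at most $\eps$ for $b\ne a$. So $\sigma_2(V^TH)\le\sqrt m\,\eps$, and hence $\sigma_2(H)\le\sqrt m\,\norm{V^{-1}}\eps$. Keeping only rows $i$ and $j$ shows that $\sigma_2(H)\ge\gamma\min(|V_{ia}|,|V_{ja}|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:face}]
Drop the index $k$. The supports of $X^{(k)}$ in $M$ agree, so the diffeomorphism $\tau$ maps $\Omega_S$ onto $\wt\Omega_{\wt S}$. Let $U$ be the Jacobian of this restriction, and let $V=U^{-1}$ have columns $v_a$. Differentiating $f=\wt f\circ\tau$ along $\Omega_S$ gives
\begin{align}\label{eq:chain}
J_S=\wt J_{\wt S}U,\qquad
D^2f[v_a,v_b]=\wt J_{\wt S}\,D^2\tau_{\wt S}[v_a,v_b]+\pd_a\pd_b\wt f .
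\end{align}
Let $N$ consist of the rows of $J^\dagger$ indexed by $I$. It annihilates $J_S$, hence also $\wt J_{\wt S}$, and it annihilates all vectors normal to $M$. Apply $N$ to the second identity, using \eqref{eq:net} for both decoders. This gives $\sum_iV_{ia}V_{ib}\eta_i=0$ for $a\ne b$.

By Lemma~\ref{lem:diag} with $\eps=0$, $U$ is monomial on a dense set. It is continuous and invertible on the connected set $\Omega_S$, so it is monomial everywhere, with a constant permutation. Since $\Omega_S$ is a box, the restriction of $\tau$ is coordinatewise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
We may assume that some coordinate lies outside $T$. Fix $z$, and let $l^*$ maximize $|z_l|$ over $l\notin T$. For $0\le t\le|z_{l^*}|$, define $z^t_l=z_l$ for $l\in T$ and $z^t_l=\mathrm{sign}(z_l)(|z_l|-t)_+$ otherwise. This path stays in $P$ and ends in $P_T$.

Every triple contains an index outside $T$, and $l^*$ remains the largest such coordinate along the path. So the maximum defining $w(z^t)$ is attained at a set containing $l^*$. Hence $w(z^t)\le w(z)-t$, and
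\[
e^{-\lambda w(z)}\norm{g(z)}\le\sup_{P_T}\norm g+\int_0^{|z_{l^*}|}e^{-\lambda t}\sum_{l\notin T}\norm{\pd_lg}_\lambda\,dt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planes}]
Use $f$ as a global chart of $M$. Let $\Gamma$ and $\mathcal R$ be the Christoffel symbols and curvature tensor of the induced metric. Put $y=f^{-1}\circ\check f$, and let $Y$ be its invertible Jacobian, with columns $Y_i$. The covariant derivative $\nabla_lY_i=\pd_lY_i+\Gamma_y(Y_l,Y_i)$ represents the tangential part of $\pd_l\pd_i\check f$. Writing $\check c$ for the coefficients of $\check f$, we have
\begin{align*}
\pd_ly&=Y_l,\\
\pd_lY_i&=\check c_{il}Y_i+\check c_{li}Y_l-\Gamma_y(Y_l,Y_i)&&(l\ne i),\\
\pd_l\check c_{ij}&=F_{ijl}(\check c)+\big[Y^{-1}\mathcal R_y(Y_l,Y_i)Y_j\big]_i&&(l\ne i,j).
\end{align*}
The last line is the $Y_i$-component of $\nabla_l\nabla_iY_j-\nabla_i\nabla_lY_j=\mathcal R(Y_l,Y_i)Y_j$. Indeed, the two terms on the left have $Y_i$-components $\pd_l\check c_{ij}+\check c_{ij}\check c_{il}$ and $\check c_{jl}\check c_{ij}+\check c_{lj}\check c_{il}$.

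The identity map, with the coefficients $c$ of $f$, solves the same system. The restriction of $y$ to the $(i,j)$ plane determines $Y_i$, $Y_j$, $\nabla_iY_j$ and hence $\check c_{ij}$ there. So the two solutions have the same $y$ at $0$, the same $Y_i$ on axis $i$, and the same $(i,j)$ coefficient on the $(i,j)$ plane.

Fix a compact box $P\subset\Omega$ containing $0$. On $P$, both solutions take values in a compact set on which the right-hand sides are Lipschitz. Let $m$ be the sum of the $\lambda$-norms of the differences of all their components. Lemma~\ref{lem:weight}, with $T=\emptyset$, $\{i\}$ and $\{i,j\}$, gives $m\le C'm/\lambda$ with $C'$ independent of $\lambda$. Taking $\lambda>C'$ gives $m=0$. As $P$ was arbitrary, $y$ is the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
For $j\in S(k)$, Lemma~\ref{lem:face} shows that $\pd_j\tau(0)$ is a nonzero multiple of $\e_{\pi_k(j)}$. So $\pi(j):=\pi_k(j)$ does not depend on $k$. By \ref{a:design}, $\pi$ is defined on all of $[d]$ and is injective. This proves (b).

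Let $\phi$ be the coordinatewise map with $\phi_j(t)=\tau_{\pi(j)}(t\e_j)$. It maps $\Omega$ into the box $\wt\Omega$. On $\Omega_{S(k)}$ we have $\tau_{\pi(j)}(z)=\phi_j(z_j)$ for every $j$: for $j\in S(k)$ this is Lemma~\ref{lem:face}, and for $j\in I(k)$ both sides vanish. So the unaliased immersion $\wt f\circ\phi$ agrees with $f$ on each $\Omega_{S(k)}$, and by \ref{a:design} on each coordinate plane. Lemma~\ref{lem:planes} gives (a).

Under \ref{a:sem}, the monotone map $\phi_j$ sends one centered Gaussian law to another. Comparing quantiles shows that it is linear. The argument of Section~\ref{sec:graph} is unaffected by rescaling the factors, and gives (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Three disjoint target sets satisfy \ref{a:design}. For orthogonal Jacobians, the first identity in \eqref{eq:chain} also gives $\sum_iV_{ia}V_{ib}\norm{\pd_if}^2=0$ for $a\ne b$. In the proof of Lemma~\ref{lem:face} we may therefore use the longer vectors
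\[
\big(\norm{\pd_jf}^2,\eta_j\big)=\norm{\pd_jf}^2\,\Big(1,\ \big(-\norm{\pd_lf}^{-2}\,\pd_l\log\norm{\pd_jf}\big)_{l\in I}\Big).
\]
Two of these are independent exactly when \eqref{eq:gain} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $i\ne j$ such that every $I(k)$, $k\ge1$, contains $i$ or $j$. If $K\le2$, any pair containing one element of each target set will do. Write $f=\sum_lf_l(z_l)$. Let $\chi\not\equiv0$ be smooth with compact support in $(1,2)^2$, and put
\[
\wt f(z)=f(z)+\eps\int_0^{z_i}\chi(t,z_j)f_i'(t)\,dt .
\]
The perturbation has Lipschitz constant $O(\eps)$, so $\wt f$ is a diffeomorphism of $\R^d$ for small $\eps>0$. Since $\pd_i\wt f=(1+\eps\chi)f_i'$, the vector $\pd_j\pd_i\wt f$ is parallel to $\pd_i\wt f$. All other mixed derivatives vanish, so $\wt f$ is unaliased.

We have $\wt f=f$ near every $\Omega_{S(k)}$ with $k\ge1$, so the signatures there are unchanged. The latent variables $\wt f^{-1}(X^{(k)})$ therefore define an indistinguishable model. The map $\wt f^{-1}\circ f$ fixes every axis pointwise but is not the identity, so it is not coordinatewise.
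\end{proof}

\section{Proofs of the statistical guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Translate so that $z^*=0$. Then $w\le6R$ on $P$. Put $\theta_{ij}=c_{ij}-\check c_{ij}$ and $y_i=\pd_if-\pd_i\check f$. Subtracting the two copies of \eqref{eq:net} gives
\begin{align}\label{eq:y}
\pd_jy_i=\theta_{ij}\pd_if+\theta_{ji}\pd_jf+\check c_{ij}y_i+\check c_{ji}y_j+r_{ij}-\check r_{ij}.
\end{align}
If $[f-\check f]_{ij}\le\eps$, applying $J^\dagger$ gives $|\theta_{ij}|\le L((1+\beta)\eps+2\xi)$ on the $(i,j)$ plane. So it suffices to treat the hypothesis on initial data.

For distinct $i,j,l$, substitute \eqref{eq:net} into $\pd_l(\pd_i\pd_jf)=\pd_i(\pd_j\pd_lf)$ and apply row $i$ of $J^\dagger$. Six terms involve $r$, and we get
\[
|\pd_lc_{ij}-F_{ijl}(c)|\le6\beta L\xi .
\]
The same holds for $\check c$. Let $b_{ij}$ be the sum of the suprema of $|c_{ij}|,|c_{ji}|,|\check c_{ij}|,|\check c_{ji}|$. The matrix $b$ is symmetric with row sums at most $2\beta$, and
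\[
|\pd_l\theta_{ij}|\le(b_{jl}+b_{il})|\theta_{ij}|+b_{ij}(|\theta_{jl}|+|\theta_{il}|)+b_{il}|\theta_{lj}|+b_{lj}|\theta_{il}|+12\beta L\xi .
\]
In each of the six products, one index of $b$ does not occur in $\theta$. Summing over that index costs at most $2\beta$. So for $m_2=\sum_{i\ne j}\norm{\theta_{ij}}_\lambda$, Lemma~\ref{lem:weight} with $T=\{i,j\}$ gives
\[
m_2\le d^2\eps+\lambda^{-1}\big(12\beta m_2+12\beta Ld^3\xi\big).
\]
Take $\lambda=24\beta$ to obtain $m_2\le2d^2\eps+Ld^3\xi$. For $m_1=\sum_i\norm{y_i}_\lambda$, the same lemma with $T=\{i\}$ and \eqref{eq:y} give
\[
m_1\le d\eps+\lambda^{-1}\big(4\beta m_1+2Lm_2+2d^2\xi\big),
\]
which bounds $m_1$. Finally, $T=\emptyset$ gives $\norm{f-\check f}_\lambda\le\eps+m_1/\lambda$. Removing the weight costs a factor of at most $e^{144\beta R}$.
\end{proof}

The next proof uses two standard facts. Their constants $C_r$ depend only on the integer $r\ge1$.
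\begin{enumerate}[label=(\roman*)]
\item\label{fact:kt} Consider the real functions on $[0,1]^2$ whose derivatives of orders $0$ to $r$ are bounded by $1$. For $t\le1$, they have a $t$-net in the supremum norm of log-cardinality at most $C_rt^{-2/r}$ \citep{kolmogorov}.
\item\label{fact:remez} Let $g$ be $C^r$ on a cube of side $h$ and dimension at most $4$, with $r$th derivatives bounded by $H$. If $|g|\le t$ on at least half of the cube, then its derivatives of order $j\le r$ are at most $C_rh^{-j}(t+Hh^r)$ on the whole cube.
\end{enumerate}
Fact \ref{fact:remez} follows from Taylor's theorem and the Remez inequality: a polynomial of degree less than $r$ that is bounded by $1$ on half of the unit cube has coefficients bounded by $C_r$ \citep{brudnyi}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $a\preceq b$ if $a\le\Lambda^{C'}b$ for some $C'$ depending only on $s$. Put
\[
h=\big(\Lambda^{C_1}\log(2/\delta)/n\big)^{1/8}\vee\xi^{1/s},
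\]
where $C_1$ is chosen in Step 2. Then $\xi\le h^s$ and $h^{s-3}\preceq\eps_n$. By taking $C$ large, we may assume that $h$ is smaller than any fixed power of $1/\Lambda$. Note that \ref{f:smooth} implies $\norm{J^\dagger}\le L$. We work on the event, of probability $1-\delta_R$, that the sampled latent vectors lie in $\bar Q$. The true model is then feasible.

\medskip\noindent\emph{Step 1: Generalization.}
For each member of $\mathcal F$, consider its $p$ components on the $\binom d2$ coordinate planes of $\bar Q$, together with their in-plane derivatives of order at most two. Apply \ref{fact:kt} to each of these functions, after rescaling, with $r=s-2$. This partitions $\mathcal F$ into cells within which $[g-g']_{ij}\le h^s$ for all $i\ne j$. The logarithm of the number of cells is $\preceq h^{-2s/(s-2)}\le h^{-4}$. By Lemma~\ref{lem:stable}, two decoders in one cell differ on $\bar Q$ by at most some $t\preceq h^s$.

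Let $\mathcal N$ contain one decoder from each cell, and set
\[
\omega=n^{-1}\log\big(K2^d|\mathcal N|/\delta\big)\preceq h^{-4}\log(2/\delta)/n .
\]
Fix $g\in\mathcal N$, $S\subseteq[d]$ and $k$. If $\dist(X^{(k)},g(\bar Q_S))>t$ has probability more than $\omega$, then all $n$ samples avoid this event with probability at most $e^{-n\omega}$. By a union bound, outside an event of probability $\delta$, every feasible $(\wh f,\wh S)$ satisfies
\begin{align}\label{eq:gen}
\pr\big(\dist(X^{(k)},\wh f(\bar Q_{\wh S(k)}))>2t\big)\le\omega\qquad\text{for all }k\in[K].
\end{align}
Here the probability is over a fresh observation. The rest of the proof is deterministic.

Fix a solution and put $\tau=\wh E\circ f$. Until Step 5, fix $k$ and write $S=S(k)$ and $\wh S=\wh S(k)$. Let $\tau^k$ be $\tau$ with its components outside $\wh S$ set to zero, and define
\[
u=f-\wh f\circ\tau^k\quad\text{on }Q_S.
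\]
Derivatives of $u$ and $\tau^k$ are taken along $Q_S$. Those of orders $1$ to $s$ are $\preceq1$. If $\norm{f(z)-\wh f(y)}\le2t$ with $y\in\bar Q_{\wh S}$, then $\norm{\tau^k(z)-y}\le2Lt$, and so $\norm{u(z)}\le4L^2t$. By \eqref{eq:gen}, the set $\mathcal B=\{z\in Q_S:\norm{u(z)}>4L^2t\}$ has probability at most $\omega$.

\medskip\noindent\emph{Step 2: A good base point.}
There are at most $d^4$ sets $T\subseteq S$ of size $4\wedge|S|$. For each, Markov's inequality shows that $\pr(Z\in\mathcal B\mid Z_{S\setminus T})>4d^4\omega$ with probability at most $1/(4d^4)$. By \ref{a:quant}(b), some $z^*\in Q_S$ avoids all these events and has all the stated conditional densities at least $\mu$.

Consider the slice of $Q_S$ through $z^*$ on which only the coordinates in $T$ vary. It meets $\mathcal B$ in Lebesgue measure at most $4d^4\omega/\mu$. This is at most $h^4/2$ once $C_1$ is large. So $\norm u\preceq h^s$ on at least half of every subcube of side $h$ in every such slice.

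Let $\mathcal P$ be the union of the coordinate planes of $Q_S$ through $z^*$. Any such plane, together with any two directions in $S$, lies in one of the slices. Hence \ref{fact:remez} gives
\begin{align}\label{eq:u}
\norm u+\norm{Du}+\norm{D^2u}\preceq h^{s-2}\quad\text{on }\mathcal P.
\end{align}

\noindent\emph{Step 3: Coordinate directions on $\mathcal P$.}
Let $U$ be the $\wh S\times S$ block of $D\tau$, and evaluate derivatives of $\wh f$ at $\tau^k(z)$. Then $J_S=\wh J_{\wh S}U+Du$. By \eqref{eq:u}, on $\mathcal P$ we have
\[
\norm v/(2L^2)\le\norm{Uv}\le L^2\norm v\quad\text{for all }v.
\]
In particular $|\wh S|\ge|S|$. This holds for every $k$, and the true model is feasible. So minimality in \eqref{eq:est} forces $|\wh S|=|S|$.

Let $V=U^{-1}$, with columns $v_a$, and let $N$ consist of the rows of $J^\dagger$ indexed by $I(k)$. Since $NJ_S=0$, we have $\norm{N\wh J_{\wh S}}=\norm{N(Du)V}\preceq h^{s-2}$. For $a\ne b$, apply $N$ to
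\[
D^2f[v_a,v_b]=\wh J_{\wh S}\,D^2\tau_{\wh S}[v_a,v_b]+\pd_a\pd_b\wh f+D^2u[v_a,v_b].
\]
Using \ref{f:net} for both decoders, we obtain $\norm{\sum_iV_{ia}V_{ib}\eta_i^{(k)}}\preceq h^{s-2}$.

By Lemma~\ref{lem:diag}, $V$ is within $\preceq h^{s-2}$ of a matrix with one nonzero entry per column. Since $\norm{V^{-1}}\le L^2$, that matrix is invertible, hence monomial, and its inverse is within $\preceq h^{s-2}$ of $U$. So each row and column of $U$ has one \emph{large} entry, with modulus in $[1/(3L^2),L^2]$. The other entries are \emph{small}, with modulus $\preceq h^{s-2}$. As $\mathcal P$ is connected, the large entries occupy fixed positions $(\pi_k(i),i)$, for a bijection $\pi_k:S\to\wh S$.

\medskip\noindent\emph{Step 4: From $\mathcal P$ to $Q_S$.}
Define a coordinatewise map on $Q_S$ by
\[
\phi^k(z)=\sum_{i\in S}\tau_{\pi_k(i)}\big(z^*+(z_i-z_i^*)\e_i\big)\,\e_{\pi_k(i)}.
\]
On the $(i,j)$ plane through $z^*$, each nonzero component of $\pd_i\pd_j\tau^k$ is an in-plane derivative of a small entry of $U$. By \ref{fact:remez} with $r=s-1$, it is $\preceq h^{s-3}$. The function $\tau^k-\phi^k$ has this same mixed derivative. It vanishes at $z^*$, and its derivative along each axis through $z^*$ consists of small entries. Integration gives $[\tau^k-\phi^k]_{ij}\preceq h^{s-3}$. The chain rule and \eqref{eq:u} then give $[f-\wh f\circ\phi^k]_{ij}\preceq h^{s-3}$.

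For any coordinatewise $\phi$, the map $\wh f\circ\phi$ satisfies \eqref{eq:net} with coefficients and remainders
\begin{align}\label{eq:reparam}
(\wh c_{\pi(i)\pi(j)}\circ\phi)\,\phi_j',\qquad(\wh r_{\pi(i)\pi(j)}\circ\phi)\,\phi_i'\phi_j'.
\end{align}
So Lemma~\ref{lem:stable} applies to $f$ and $\wh f\circ\phi^k$ on $Q_S$, with $\beta L^2$ in place of $\beta$, and with $L$ and $\xi$ enlarged by factors $\preceq1$. Their states therefore differ by $\preceq h^{s-3}$ on all of $Q_S$. Composing with $\wh E$ gives
\begin{align}\label{eq:c1}
\norm{\tau-\phi^k}_{C^1(Q_S)}\preceq h^{s-3}.
\end{align}

\noindent\emph{Step 5: From the knockouts to $Q$.}
By \eqref{eq:c1}, for $i\in S(k)$ the unique largest entry of $\pd_i\tau(0)$ is in position $\pi_k(i)$. Thus the $\pi_k$ are restrictions of a single map $\pi$, which is a permutation by \ref{a:design}. This proves the claim about the targets.

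Let $\phi$ be the coordinatewise map with $\phi_j(t)=\tau_{\pi(j)}(t\e_j)$. Evaluating \eqref{eq:c1} on the axes gives $1/(4L^2)\le|\phi_j'|\le L^2$. Evaluating it at the origin gives $|\phi_j(0)|\preceq h^{s-3}$ for $j\in I(k)$. The same evaluations show that $\norm{\phi-\phi^k}_{C^1(Q_{S(k)})}\preceq h^{s-3}$.

By \eqref{eq:reparam} and $\norm{\nabla\wh c_{ij}}\le L$, the restrictions of $\wh f\circ\phi$ and $\wh f\circ\phi^k$ to $Q_{S(k)}$ have states within $\preceq h^{s-3}$ of each other. Every coordinate plane through the origin lies in some $Q_{S(k)}$. So by Step 4, the initial data of $f$ and $\wh f\circ\phi$ at the origin differ by $\preceq h^{s-3}$. Lemma~\ref{lem:stable} on $Q$ now gives $\sup_Q\norm{f-\wh f\circ\phi}\preceq h^{s-3}\preceq\eps_n$. Composing with $\wh E$ gives the bound on the representations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Implicit constants depend only on $\kappa$. Condition on knockout samples for which the conclusion of Theorem~\ref{thm:rate} holds. After relabelling the factors and changing their signs, $\pi$ is the identity and each $\phi_j$ is increasing.

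For $Z,Z'\in Q$, the comparisons $\wh Z_j<\wh Z_j'$ and $Z_j<Z_j'$ agree unless $|Z_j-Z_j'|\le8L^2\Lambda^C\eps_n$. The latter event has probability $O(L^2\Lambda^C\eps_n)$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all $O(d^2)$ frequencies are within $O(\zeta)$ of the corresponding probabilities for $Z$.

Two centered jointly Gaussian variables with correlation $\varrho$ are both positive with probability $1/4+\arcsin(\varrho)/(2\pi)$. Apply this to the differences $Z'-Z$ and $Z''-Z$. It follows that each entry of $\wh\Sigma_\ell-\Sigma_\ell$ is $O(\zeta)$, so $\norm{\wh\Sigma_\ell-\Sigma_\ell}=O(d\zeta)$.

Let $W=(I-A)\diag(\sigma_{j,2}^{-1/2})$. Then $W^T\Sigma_2W=I$, $W^T\Sigma_1W=\diag(\rho_j)$ and $\norm W^2\le\kappa$. Put $H_\ell=W^T\wh\Sigma_\ell W$. The normalized empirical solutions of \eqref{eq:gev} are $WH_2^{-1/2}o_j$, where the $o_j$ are unit eigenvectors of
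\[
H_2^{-1/2}H_1H_2^{-1/2}=\diag(\rho_j)+O(d\zeta).
\]
By the Davis--Kahan theorem, after reordering, $o_j=\pm\e_j+O(d\zeta/\Delta)$. So the empirical solutions equal the columns of $W$ up to sign and an error $O(d\zeta/\Delta)$, which is below $a_*/2$ for large $C_\kappa$. Since $\sigma_{j,2}\le[\Sigma_2]_{jj}=1$, the nonzero entries of $W$ have modulus at least $a_*$. Thresholding therefore recovers the zero pattern of $I-A$, and hence $\gr$.
\end{proof}

\end{document}
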